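# LEAST SQUARES, INPUT RELEVANCE, AND THE CHOICE OF SIGMOID: ONLY PROBIT NETWORKS ALWAYS LEARN DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The White–Racine test measures the relevance of an input by the mean squared partial derivative of an optimal network. We ask whether this measure approaches its true value as the network grows. Among smooth symmetric sigmoids of finite variance, it does so for all regression functions with a square integrable derivative if and only if the sigmoid is a normal distribution function (a probit). For every other such sigmoid, including the logistic and the hyperbolic tangent, the measured relevance of an irrelevant input can tend to infinity while the approximation error tends to zero. We assume a Lipschitz condition on the conditional density of the tested input, and we show that no weaker modulus of continuity suffices.

## 1. INTRODUCTION

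Feedforward networks are trained to match the values of a target, but they are often interpreted through their derivatives. A clinician asks how a diagnosis responds to a symptom. An economist asks how a forecast responds to last week's exchange rate. In both cases a feature of the fitted network that appears nowhere in the training criterion is read as a feature of the phenomenon.

White & Racine (2001) put this practice on a formal footing. They give a bootstrap test of the hypothesis that the *optimal network* of a given size has zero derivative with respect to a given input. They distinguish this from the hypothesis that the *regression function* has zero derivative, and they suggest that the distinction may matter little once the network approximates well. Our question is whether that is so. As the optimal network converges to the regression function in mean square, does the relevance it assigns to an input converge to the truth?

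Earlier work addresses neighboring questions. Hornik, Stinchcombe & White (1990) show that *some* networks approximate a function together with its derivatives. Fu & Wang (2026) obtain optimal rates by a construction that treats the logistic, hyperbolic tangent and probit sigmoids alike. These networks need not be the ones that least squares selects. Gallant & White (1992) and Horel & Giesecke (2020) do study least squares, but they confine the network to a ball in a higher order Sobolev norm, where convergence of values forces convergence of derivatives. Mousavi-Hosseini et al. (2023) and Xu & Yu (2025) give conditions under which first layer weights align with the relevant directions, which is a different matter from the size of the derivatives.

We find that the answer depends on the sigmoid. Optimal probit networks learn the derivative, with no constraint on their smoothness and no restriction on how fast their weights grow. Optimal logistic networks can fail to do so, even for an irrelevant input that is almost independent of the others. The same is true of every non-normal sigmoid in our class. The reason is Pólya's (1923) characterization of the normal law.

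Section 2 states these results, and gives a restriction on the weights that repairs the other sigmoids. Section 3 shows that our condition on the inputs is sharp. Section 4 draws the consequences for the test statistic, and Section 5 concludes. All proofs are in the Mathematical Appendix.

## 2. DERIVATIVES OF OPTIMAL NETWORKS

2.1. **The Model and the Question of Interest.** Let the input vector $X$ have distribution $\mu$ on $\mathbb{R}^k$, let $E(Y^2)<\infty$, and put $g(X)=E(Y|X)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. One input $x_i$ is under examination, and a subscript $i$ on a function denotes $\partial/\partial x_i$.

**Assumption A.1:** $E(X_i^2)<\infty$, and given the other inputs, $X_i$ has a positive, locally absolutely continuous density $p$ on $\mathbb{R}$. For some constants $\alpha\ge0$ and $K\ge 0$, the score $\sigma=p_i/p$ satisfies $|\sigma(x)+\alpha x_i|\le K$.

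The distribution of the other inputs is arbitrary. If $X_i$ is centered normal and independent of them, A.1 holds with $K=0$. Correlated normal inputs reduce to this case on replacing $X_i$ by its regression residual. Multivariate Student inputs of finite variance satisfy A.1 with $\alpha=0$. A positive Lipschitz density on the closed unit cube satisfies it once $X_i$ is transformed by the normal quantile function.

**Assumption A.2:** $g$ is locally absolutely continuous in $x_i$, and $\|g_i\|<\infty$.

**Assumption A.3:** The activation $\psi$ is the distribution function of a random variable $U$ that is symmetric about zero and has finite variance. It has two bounded continuous derivatives.

The logistic function satisfies A.3, as does the hyperbolic tangent after rescaling its range. We call $\psi$ a *probit* if $U$ is normal. Network output is

$$f(x,w)=a_0+\sum_{j=1}^h a_j\psi(u_j(x)),\qquad u_j(x)=b_j+v_j^Tx .$$

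The weight space $W(h,A,B)$ is defined by $\sum_{j=0}^h|a_j|\le A$ and the slope bound $\max_{j,l}|v_{jl}|\le B$. Biases range over $[-\infty,\infty]$, a unit with infinite bias being constant. This space is compact, so the problem

$$\min_{w\in W(h,A,B)}\ \|g-f(\cdot,w)\|^2 \tag{1}$$

has a solution. We do not assume that it is unique.

A sequence $W_r=W(h_r,A_r,B_r)$ is *growing* if $h_r,A_r,B_r\to\infty$. Let $w_r^*$ be any solution of (1) in $W_r$. Networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure (Hornik (1991, Theorem 1)), so $\|g-f(\cdot,w^*_r)\|\to0$. The White–Racine measure of relevance is

$$m_r^*=\|f_i(\cdot,w_r^*)\|^2,$$

and we want to know whether it tends to $\|g_i\|^2$.

**Theorem 2.1:** *Let $k\ge3$ and let Assumption A.3 hold. The following are equivalent.*

*(a) $\psi$ is a probit.*

*(b) For all $\mu$ and $g$ satisfying A.1 and A.2, every growing sequence and every choice of optimal weights, $\|f_i(\cdot,w_r^*)-g_i\|\to0$.*

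*(c) In the same circumstances, $m_r^*$ is bounded whenever $g$ does not depend on $x_i$.* □

The implication from (a) to (b) holds for every $k$. We treat it first.

2.2. **Networks That Learn Derivatives.** Call a network *locally optimal* if, with its output weights held fixed, its hidden weights locally minimize $\|g-f\|^2$, with or without a slope bound. Solutions of (1) are locally optimal. Define $S=0$ if $\psi$ is a probit, and otherwise

$$S=\sum_{j=1}^h\|a_jv_{ji}\psi'(u_j)\|^2 .$$

The latter is the sum of the relevances that the hidden units would report one at a time.

**Theorem 2.2:** *Under Assumptions A.1–A.3, every locally optimal network $f$ satisfies*

$$\langle f_i,\,f_i-g_i\rangle\le K\|g-f\|\,\|f_i\|+S. \tag{2}$$

*Consequently $\|f_i\|\le\|g_i\|+K\|g-f\|+S^{1/2}$.* □

For a probit network and an irrelevant input, this gives

$$m_r^*\le K^2\,\|g-f(\cdot,w_r^*)\|^2. \tag{3}$$

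Spurious relevance is thus bounded by approximation error, with a constant free of the width, the weights and the number of inputs.

The probit is special because Gaussian smoothing turns a probit network into another of the same width. An optimal network therefore cannot be improved by smoothing, and (2) expresses that fact. For convex sets, this link between invariance under smoothing and regularity of projections is classical (Brezis & Stampacchia (1968), Ouhabaz (1996)). Here it is applied to a nonconvex set. For other sigmoids we imitate smoothing by perturbing the biases at random, and $S$ is the variance that this adds.

**Corollary 2.3:** *Under Assumptions A.1–A.3, any sequence of locally optimal networks with $\|g-f\|\to0$ and $S\to0$ has $\|f_i-g_i\|\to0$. If also $g_i$ is locally absolutely continuous in $x_i$ and $g_{ii}+\sigma g_i\in L^2(\mu)$, then every locally optimal network satisfies*

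$$\|f_i-g_i\|^2\le\big(K\|f_i\|+\|g_{ii}+\sigma g_i\|\big)\|g-f\|+S. \qquad\square$$

This offers a remedy for any sigmoid. Add to $W_r$ the restriction $|a_j|\le A_r/h_r$ for $j\ge1$. The approximation error still vanishes, because a unit can be split into many equal copies. Moreover $S=O(A_r^2B_r^2/h_r)$, so derivatives are learned if the width grows faster than $A_r^2B_r^2$.

2.3. **Networks That Do Not.** Without some such restriction, every other sigmoid fails. Write the inputs as $(x,z)$ with $x\in\mathbb{R}^2$, where $z$ is under examination, and let $\gamma$ be the standard normal law. Fix $\kappa\in(0,1/2]$. A finite measure is *admissible* if it has the form $q(x,z)\,\nu(dx)\,\gamma(dz)$, where

$$\int q(x,z)\,d\gamma(z)=1,\qquad |q-1|\le\kappa,\qquad |q(x,z)-q(x,z')|\le\kappa|z-z'| .$$

An admissible probability measure satisfies A.1 with $\alpha=1$ and $K=2\kappa$. For small $\kappa$, the tested input is nearly independent normal noise.

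**Theorem 2.4:** *Suppose that $\psi$ satisfies A.3 and is not a probit. For every $\kappa\in(0,1/2]$ there are an admissible probability measure $\mu$, a function $g\in L^2(\mu)$ of $x$ alone, and sequences $h_r,A_r,B_r^0\to\infty$ with the following property. For every $r$ and every $B\ge B_r^0$, every solution of (1) in $W(h_r,A_r,B)$ has $\|f_z\|^2>r$.* □

The conclusion concerns global optima, and relaxing the slope bound does not remove it.

The proof places jumps of $g$ along lines in the $x$-plane, so that each line uses up one hidden unit. On its own line a unit is still free to be a sigmoid in $z$. Heavy masses at the intersections then tie the locations and widths of these sigmoids together.

If their common width is near $2^{-d}$, a good fit at one intersection requires a single unit to reproduce the distribution function of $U+sU'$, where $U'$ is an independent copy of $U$ and $s\in[1/2,1]$. Only a probit can do this. With $N$ such intersections we force the width below $2^{-N}$. The derivative is then exponentially large in $N$, while the cost in the norm of $g$ is only polynomial.

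Pinning units to lines and imposing relations where they cross is an idea from hardness proofs for network training; see Bertschinger et al. (2023). We also hide dependence on $z$ in rapid oscillations in $x$, in the spirit of Shah & Peters (2020).

## 3. EFFECTS OF A ROUGH INPUT DENSITY

Assumption A.1 allows a Lipschitz perturbation of the normal density. With any weaker modulus of continuity all sigmoids fail, the probit included, along every growing sequence. In this section $x$ and $z$ are both scalar, and $\gamma_2=\gamma\otimes\gamma$.

Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Let $\mathcal{X}$ be the set of pairs $(q,g)$ such that $g(x)$ is bounded and continuous, $q:\mathbb{R}^2\to[1/2,3/2]$ is continuous, and

$$\int q(x,z)\,d\gamma(z)=1,\qquad |q(x,z)-q(x,z')|\le\omega(|z-z'|).$$

This set is complete in the uniform metric.

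**Theorem 3.1:** *Let Assumption A.3 hold and fix a growing sequence. For all $(q,g)$ in a dense $G_\delta$ subset of $\mathcal{X}$, the optimal networks under $d\mu=q\,d\gamma_2$ satisfy $\limsup_r m_r^*=\infty$.* □

If $\omega$ is instead linear, (3) gives $m_r^*\to0$ for probit networks and every pair.

## 4. CONSEQUENCES FOR THE TEST STATISTIC

Given an iid sample $(Y_t,X_t)$, $t=1,\dots,n$, let $\hat w_n$ minimize the sum of squared errors over $W_{r_n}$. The normalized White–Racine statistic is $\hat m_n=n^{-1}\sum_{t=1}^n f_i(X_t,\hat w_n)^2$.

**Corollary 4.1:** *Let Assumptions A.1–A.3 hold and fix a growing sequence. If $r_n\to\infty$ slowly enough, then $\|g-f(\cdot,\hat w_n)\|\to0$ in probability, and:*

*(a) if $\psi$ is a probit, $\hat m_n\to\|g_i\|^2$ in probability;*

*(b) in the setting of Theorem 2.4, with $B_r\ge B_r^0$, $\hat m_n\to\infty$ in probability.* □

The divergence in (b) is not caused by fitting noise. It occurs even when $Y=g(X)$.

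Part (a) does not make the bootstrap test at a fixed width a valid test of $g_i=0$, since $m_r^*$ may be small but positive. What irrelevance does imply for probit networks, by (3), is $m_r^*\le K^2E[Y-f(X,w_r^*)]^2$. When $K$ is known, both sides can be estimated.

## 5. CONCLUDING REMARKS

The logistic and probit sigmoids are usually regarded as interchangeable. For measuring input relevance they are not. Within the class studied here, the probit alone guarantees that a good least squares fit carries its derivative with it.

Theorem 2.4 is a worst case result. Its target is irregular, the law of its two relevant inputs has singular components, and its divergence occurs along a particular sequence of widths. It does not describe logistic networks for smooth targets under regular input densities. We also have not decided Theorem 2.1 for $k\le2$, or for sigmoids of infinite variance such as the arctangent.

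## MATHEMATICAL APPENDIX

**Proof of Theorem 2.1:** Corollary 2.3 shows that (a) implies (b), and (b) plainly implies (c). If (a) fails, Theorem 2.4 contradicts (c), any further inputs being set to zero. □

**Proof of Theorem 2.2:** Put $e=g-f$. Let $\eta$ be locally absolutely continuous in $x_i$, with $\eta$ and $\eta_i+\sigma\eta$ in $L^2(\mu)$. For almost every value of the other inputs, $e\eta p$ is an integrable function of $x_i$ with an integrable derivative. That derivative therefore integrates to zero, and

$$\langle e_i,\eta\rangle=-\langle e,\eta_i+\sigma\eta\rangle. \tag{4}$$

Take $\eta=f_i$ and write $\mathcal{L}f=f_{ii}-\alpha x_if_i$. Then

$$\langle f_i,f_i-g_i\rangle=\langle e,\mathcal{L}f\rangle+\langle e,(\sigma+\alpha x_i)f_i\rangle\le\langle e,\mathcal{L}f\rangle+K\|e\|\|f_i\| .$$

It remains to show that $\langle e,\mathcal{L}f\rangle\le S$. Units with infinite bias contribute nothing and are left unchanged below.

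For a probit, $\psi''(u)=-cu\psi'(u)$ with $c>0$. Replace each $u_j$ by

$$(1-tcv_{ji}^2)\,u_j-t\alpha v_{ji}x_i .$$

For small $t\ge0$ no slope increases in absolute value, so this path is feasible. The $t$-derivative of the output is bounded by a multiple of $1+|x_i|$, and it equals $\mathcal{L}f$ at $t=0$. Local optimality gives $\langle e,\mathcal{L}f\rangle\le0$.

For general $\psi$, the feasible path $u_j-t\alpha v_{ji}x_i$ gives $\langle e,-\alpha x_if_i\rangle\le0$. Next choose signs $\epsilon_j=\pm1$ and replace $b_j$ by $b_j+t\epsilon_jv_{ji}$. Both signs of $t$ are feasible, so the second derivative of $\|g-f\|^2$ at $t=0$ is nonnegative. That is,

$$\langle e,f_{ii}\rangle\le\Big\|\sum_j\epsilon_ja_jv_{ji}\psi'(u_j)\Big\|^2 .$$

Averaging over all choices of signs gives $\langle e,f_{ii}\rangle\le S$, which proves (2).

Finally, (2) implies $\|f_i\|^2\le(\|g_i\|+K\|e\|)\|f_i\|+S$, and the last assertion follows. □

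**Proof of Corollary 2.3:** By Theorem 2.2, $\|e_i\|$ is bounded. By (4), $\langle e_i,\eta\rangle\to0$ for every smooth, compactly supported $\eta$. Such functions are dense in $L^2(\mu)$, so $\langle e_i,g_i\rangle\to0$. Hence

$$\|e_i\|^2=\langle f_i,f_i-g_i\rangle+\langle e_i,g_i\rangle\le K\|e\|\|f_i\|+S+\langle e_i,g_i\rangle\to0 .$$

For the second assertion, bound the last term by (4) with $\eta=g_i$. □

The proof of Theorem 2.4 needs two lemmas and some notation. Let $\mathcal{N}(h,A)$ be the set of network outputs with $h$ units, $\sum|a_j|\le A$, and no slope bound. Its members are bounded by $A$.

We use the following *alternative* repeatedly. Any sequence of affine functions $u$ has a subsequence along which either the coefficients converge, or their norm $|u|$ diverges and $u/|u|$ tends to a nonzero affine function. In both cases $\psi(u)$ converges almost everywhere. In particular, on any fixed plane, every sequence in $\mathcal{N}(h,A)$ has an almost everywhere convergent subsequence.

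For $s\ge0$, let $\psi_{t,s}$ be the distribution function of $t+sU$. We call $t$ its *location* and $s$ its *width*. A *profile* is a function $\psi_{t,s}$, a function $1-\psi_{t,s}$, or a constant in $[0,1]$. Variances of functions of $z$ are taken under $\gamma$.

**Lemma 1:** *(a) The profiles form a compact subset of $L^2(\gamma)$. Profiles converging to $\psi_{t,s}$ eventually have the form $\psi_{t',s'}$, with $(t',s')\to(t,s)$.*

*(b) Given $C,\varepsilon>0$, there is $\Delta>0$ with the following property. If $a,a'\in[1/2,2]$, $|t|\le C$, $s\in[0,1]$, and a profile $\chi$ satisfies $\operatorname{var}(a'\chi-a\psi_{t,s})\le\Delta$, then $\chi=\psi_{t',s'}$ with $|t'-t|+|s'-s|\le\varepsilon$.*

*(c) If, for some $s>0$, the distribution function of $U+sU'$ differs from a profile by a constant almost everywhere, then $U$ is normal.*

**Proof:** (a) The map $(t,s)\mapsto\psi_{t,s}$ is continuous and injective, and its values are nonconstant and nondecreasing. If $|t|+s\to\infty$, a subsequence tends to a constant. Both assertions follow.

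(b) By (a) and compactness, it suffices to treat variance zero. Then $\chi$ is nondecreasing and nonconstant, so it rises from 0 to 1. Hence $a'=a$ and $\chi=\psi_{t,s}$.

(c) As in (b), the constant is zero and $U+sU'$ has the law of some $t+s'U$. Means and variances give $t=0$ and $s'^2=1+s^2$. We finish with the classical argument for Pólya's theorem. The variable $U$ has the law of $(U+sU')/s'$. On iteration, it has the law of a weighted sum of independent copies of itself, in which the squared weights sum to one and the largest weight tends to zero. The Lindeberg theorem shows that $U$ is normal. □

Part (a) has a consequence that we call *interpolation*. Write a unit as $\psi(vz+b(x))$, and suppose that a sequence of units tends to $\psi_{t_1,s_1}$ and $\psi_{t_2,s_2}$ at two distinct points of the $x$-plane. Then $v>0$ eventually, $1/v\to s_1=s_2$, and the affine function $-b(x)/v$ converges at both points. So at every point of the line joining them, the units tend to a profile $\psi_{t,s_1}$ whose location is affine along the line.

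**Lemma 2:** *Suppose that $\psi$ is not a probit. Let $\mu$ be admissible with bounded $x$-support, let $g(x)$ be bounded and measurable, and let $L,\varepsilon>0$. There are a measure $\mu'$ such that $\mu'-\mu$ is admissible with bounded $x$-support, a bounded measurable $g'(x)$, and numbers $h,A\ge L$ and $\Delta>0$, such that*

$$\int(g'-g)^2d\mu+\int(1+g'^2)\,d(\mu'-\mu)<\varepsilon, \tag{5}$$

*and such that $\int f_z^2\,d\mu'>L$ for every $f\in\mathcal{N}(h,A)$ whose error $\int(f-g')^2d\mu'$ is within $\Delta$ of the infimum over $\mathcal{N}(h,A)$.*

**Proof:** We identify a line in the $x$-plane with an affine function $\ell$ that vanishes on it. By Hornik's theorem for the threshold activation, there is a linear combination $F$ of a constant and finitely many functions $1\{\ell>0\}$ with $\int(F-g)^2d\mu<\varepsilon/2$. Raising the thresholds slightly, we may take the lines to be distinct. We discard those with zero coefficient and call the rest the *old lines*. Let $D$ be an open disc that contains the $x$-support of $\mu$ and meets every old line.

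Below, $N$ is a large integer and $\rho=2^{-N/2}$. The symbols $O$ and $o$ refer to $N\to\infty$, with constants depending only on $\psi$, $\kappa$ and $F$.

*Step 1: The new lines.* Choose distinct numbers $\tau_j$, $j=1,\dots,N^2$, whose empirical distribution function $\Psi_N$ satisfies

$$\int(\Psi_N-\psi)^2dz\le E|U|/N^2 . \tag{6}$$

This is possible because, for an iid sample from $\psi$, the left side has mean $N^{-2}\int\psi(1-\psi)\,dz$. Choose *hubs* $(\xi_d,0)$ with $\xi_d\in(0,1)$, $d=1,\dots,N$. Draw the following lines, with integer coefficients $c_\ell$:

- two *rails* $x_2=\pm1$, each with coefficient $-1$;
- for each $(d,j)$, a *spoke* with coefficient $1$ through the two *junctions* $(\xi_d\pm2^{-d}\tau_j,\pm1)$, whose midpoint is hub $d$;
- for each $d$, a *balance line* through hub $d$, with coefficient $-N^2$.

We choose the $\xi_d$ and the directions of the balance lines generically, so that each hub and junction lies only on the lines prescribed for it.

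Mark the hubs, the junctions, and one further point $x^0$ on none of these lines. Separate the marked points from one another by $O(N^3)$ parallel lines in a generic direction. Their coefficients and a constant $c_0$ can be chosen as integers so that

$$G(x)=c_0+\sum_{\ell}c_\ell 1\{\ell(x)>0\},$$

summed over all the lines drawn in this step, vanishes at every marked point. Discard lines with coefficient zero and call the rest the *new lines*. There are $O(N^3)$ of them, and $\sup|G|=O(N^3)$.

Affine changes of the $x$-coordinates preserve $\mathcal{N}(h,A)$ and $f_z$. We may therefore suppose that $D$ is a tiny disc near $x^0$, so that it meets no new line and $G=0$ on $D$. After a small translation, we may also suppose that no old line contains a hub or a junction.

*Step 2: An auxiliary problem.* For each line, old or new, choose a square that is bisected by it, has two sides parallel to it, and meets no other line. For old lines take the square inside $D$. The *probe* of the line is the sum of two uniform probability measures: one on the square, and one on the square compressed toward the line by a factor $\delta$.

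Let $J$ be the set $\{|x_1|\le1,\ x_2=\pm1\}$, less the finitely many points that lie on a line other than a rail. Let $\nu_0$ be the sum of the probes of the old lines. Let $\nu_1$ be the sum of

- the probes of the new lines;
- length measure on $J$;
- mass $2^dN^{-4}$ at hub $d$, for each $d$;
- mass $1/\Delta_N$ at each junction, where $\Delta_N$ comes from Lemma 1(b) with $C=3+2\max|\tau_j|$ and tolerance $4^{-N}$.

Let $M^2$ be the total mass of $\nu_1$, which does not depend on $\delta$. Define

$$\mu^\circ=\mu+\rho\,(\nu_0+M^{-2}\nu_1)\otimes\gamma,$$

$$g^\circ(x,z)=F(x)+MG(x)-M\,1_J(x)\,\psi(N(z-x_1x_2)),$$

and put $\lambda(f)=\int(f-g^\circ)^2d\mu^\circ$. Let $h$ be the total number of lines, so that $h\ge L$ for large $N$. Let $A\ge L$ be at least the sum of the absolute coefficients of $F+MG$, including the constant.

*Step 3: A good fit exists.* In $F+MG$, replace $1\{\ell>0\}$ by

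- $\psi(R^2\ell+R(z\mp x_1))$ for the rail $x_2=\pm1$;
- $\psi(R^2\ell+R(z-2^{-d}\tau_j-\xi_dx_2))$ for spoke $(d,j)$;
- $\psi(R\ell+2^dz)$ for balance line $d$;
- $\psi(R^2\ell-R)$ for every other line.

Let $R\to\infty$. The limiting error is zero on $D$ and almost everywhere on the probes. It is zero at the junctions, where rail and spoke cancel. On $J$ it is $M[\psi(N(z-x_1x_2))-1\{z>x_1x_2\}]$, which contributes $O(\rho/N)$ to $\lambda$. At hub $d$ it is $MN^2(\Psi_N-\psi)(2^dz)$, which contributes $O(\rho/N^2)$ by (6). Thus, for every $\delta$,

$$\inf_{\mathcal{N}(h,A)}\lambda=O(\rho/N). \tag{7}$$

*Step 4: Every good fit is steep.* We claim that for all large $N$ there is $\delta>0$ such that

$$f\in\mathcal{N}(h,A)\ \text{ and }\ \lambda(f)\le\rho N^{-1/2}\quad\Longrightarrow\quad\int f_z^2\,d\mu^\circ>2L. \tag{8}$$

Suppose not. Then for each of infinitely many $N$ there is a sequence $\delta\to0$, with networks violating (8). With $N$ fixed, pass to a subsequence along which the output weights converge and each unit obeys the alternative. Arrange also that each unit converges to a profile at every hub, at every junction, and at almost every point of $J$. Limits below are taken along this subsequence.

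*(i) Each line takes exactly one unit.* Let $E_\ell$ be the coefficient of $\ell$ in $F+MG$. On either rectangle of its probe, let $x$ lie on the positive side and let $x'$ be its mirror image. The mean of

$$[f(x,z)-f(x',z)-E_\ell]^2 \tag{9}$$

is at most four times the mean squared error on that rectangle. It is therefore at most $4N^{-1/2}$ for an old line and $4M^2N^{-1/2}$ for a new one. For large $N$ these bounds are less than $E_\ell^2$.

Call a unit *attached* to $\ell$ if $|u|\to\infty$ and $u/|u|$ tends to a multiple of $\ell$. Consider a unit that is not attached to $\ell$. Either it is constant, or its coefficients converge, or the limit of $u/|u|$ is nonzero almost everywhere on the plane $\{\ell=0\}\times\mathbb{R}$. In each case its contribution to $f(x,z)-f(x',z)$ tends to zero in mean square on the compressed rectangle. By the bound on (9), every line must have an attached unit. There are $h$ lines and $h$ units, so attachment is a bijection.

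Using $\psi(u)=1-\psi(-u)$, we orient the unit attached to $\ell$ so that it tends to $1\{\ell>0\}$ off $\ell$. For a new line, let its output weight tend to $Ma_\ell$. The bound on (9) for the uncompressed square gives

$$|a_\ell-c_\ell|\le2N^{-1/4}.$$

At any point $x$, only the units whose lines contain $x$ can have a limit that depends on $z$.

*(ii) The rails.* Let $\chi_x$ be the limiting profile of the rail unit at $x\in J$, and write $a_\pm$ for $a_\ell$ on the two rails. A variance is at most a mean square, so on each rail

$$\int_{-1}^1\operatorname{var}\big(a_\pm\chi_x+\psi_{\pm x_1,1/N}\big)\,dx_1\le N^{-1/2}.$$

The integrand is at most $2N^{-1/2}$ at some $x_1\le-1/2$ and at some $x_1\ge1/2$. Apply Lemma 1(b) at these two points and interpolate. Along the whole rail, the limiting profile is $\psi_{t,s}$ with location $t=t_\pm\pm\beta_\pm x_1$ and width $s=s_\pm$, where

$$t_\pm=o(1),\qquad \beta_\pm=1+o(1),\qquad s_\pm=o(1).$$

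*(iii) The spokes.* At a junction only one rail and one spoke are present, and the limit of $f/M$ has variance at most $\Delta_N$. By Lemma 1(b), the location and width of the spoke's profile are within $4^{-N}$ of the rail's. Interpolating between the two junctions, spoke $(d,j)$ has at its hub a profile $\psi_{t,s}$ with

$$|t-t_d-\beta2^{-d}\tau_j|\le4^{-N},\qquad|s-s_+|\le4^{-N}. \tag{10}$$

Here $\beta=(\beta_++\beta_-)/2=1+o(1)$ and $t_d=[t_++t_-+(\beta_+-\beta_-)\xi_d]/2=o(1)$.

*(iv) The hubs force $s_+\le2^{-N}$.* Suppose that $s_+>2^{-N}$ for infinitely many of our $N$. Since $s_+=o(1)$, we can choose $d\in\{1,\dots,N\}$ with $\bar s=2^ds_+\in[1/2,1]$.

Let $V(z)$ be $N^{-2}$ times the sum, over the lines through hub $d$, of $a_\ell$ times the limiting profile. The mass at this hub gives $2^d\operatorname{var}(V)\le N^{-1/2}$. The normal density with mean $t_d$ and standard deviation $2^{-d}$ is at most $2^d\exp(t_d^2)$ times the standard normal density. Hence $\tilde V(z)=V(t_d+2^{-d}z)$ has variance $o(1)$.

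On the other hand, (i) and (10) give, uniformly in $z$,

$$\tilde V(z)=N^{-2}\sum_j\psi\big((z-\beta\tau_j)/\bar s\big)-\tilde\chi(z)+o(1),$$

where the profile $\tilde\chi$ comes from the balance line. Pass to a subsequence of $N$ along which $\bar s\to s>0$ and $\tilde\chi$ converges to a profile. By (6), $\Psi_N$ converges weakly to $\psi$, so the first term tends to the distribution function of $U+sU'$. Lemma 1(c) now makes $\psi$ a probit, contrary to hypothesis.

*(v) The derivative.* Let $\psi(c)=3/4$. At almost every point of $J$ on the upper rail, the limit of $f$ is a constant plus $Ma_+\psi_{t,s_+}$, with $|t|\le2$. By (iv), this limit changes by at least $M/4$ across an interval of length at most $4c2^{-N}$ inside $[-3,3]$. The Cauchy–Schwarz inequality and Fatou's lemma give

$$\liminf_{\delta\to0}\int f_z^2\,d\mu^\circ\ge c'\rho\,2^N=c'\,2^{N/2},$$

where $c'>0$ depends only on $\psi$. This exceeds $2L$ for large $N$, a contradiction that proves the claim. From now on $\delta$ is chosen so that (8) holds.

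*Step 5: Removing $z$ from the target.* The function $g^\circ$ depends on $z$ only over $J$. There write

$$g^\circ(x,z)=\bar g(x)+H\theta(x,z),\qquad \bar g=\int g^\circ d\gamma,\qquad H=MN(1+\sup\psi')/\kappa .$$

Then $|\theta|\le\kappa$, $|\theta_z|\le\kappa$ and $\int\theta\,d\gamma=0$. Let $\epsilon(x)=\pm1$ be the sign of $\sin(Px_1)$. Over $J$, replace the target by $\bar g+H\epsilon$ and multiply the measure by $1+\epsilon\theta$. Leave everything else unchanged, and call the result $(g',\mu')$. Then $g'$ depends on $x$ alone, $\mu'-\mu$ is admissible, and $\mu'\ge\mu^\circ/2$.

With $y=f-\bar g$, we have over $J$

$$(f-g')^2(1+\epsilon\theta)=(f-g^\circ)^2+H^2(1-\theta^2)+\epsilon\,\big[(y^2+H^2)\theta-2Hy\big].$$

By the alternative, the bracket ranges over a relatively compact subset of $L^1(\mu^\circ|_{J\times\mathbb{R}})$ as $f$ ranges over $\mathcal{N}(h,A)$. Its integral against $\epsilon$ therefore tends to zero uniformly in $f$ as $P\to\infty$.

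Put $\Delta=\rho N^{-1/2}/4$. For large $P$, the error $\int(f-g')^2d\mu'$ is uniformly within $\Delta$ of $\lambda(f)$ plus a constant. A network within $\Delta$ of the infimum for $(g',\mu')$ then has $\lambda(f)\le O(\rho/N)+3\Delta\le\rho N^{-1/2}$, by (7). By (8), it has $\int f_z^2d\mu'>L$.

*Step 6: The cost.* On $D$ we have $g'=F$, so the first term of (5) is less than $\varepsilon/2$. The measure $\mu'-\mu$ has total mass $O(\rho)$, and $F$ is bounded. The difference $g'-F$ vanishes on the old probes, at the hubs and at the junctions. On the new probes and on $J$ it is $O(MN^3)$, and these carry mass $O(\rho M^{-2}N^3)$. The second term of (5) is therefore $O(\rho N^9)$, which is less than $\varepsilon/2$ for large $N$. □

**Proof of Theorem 2.4:** Start from any admissible probability measure $\mu_0$ with bounded $x$-support, and from $g_0=0$. Apply Lemma 2 repeatedly, with $L=2r$ and $\varepsilon=\varepsilon_r$ at stage $r$, to obtain $\mu_r,g_r,h_r,A_r$ and $\Delta_r$. Require $\varepsilon_1\le1/2$ and $\varepsilon_{r+1}\le\varepsilon_r/4$.

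The measures $\mu_r$ increase to a measure $\mu$ of mass at most 2. It is admissible, because the conditions on $q$ are preserved by mixtures. By (5), the functions $g_j$ converge almost everywhere and in $L^2(\mu_r)$, for each $r$, to a function $g(x)$. The triangle inequality gives

$$\int(g-g_r)^2d\mu_r\le4\varepsilon_{r+1},\qquad\int(1+g^2)\,d(\mu-\mu_r)\le5\sum_{j>r}\varepsilon_j\le7\varepsilon_{r+1}.$$

In particular $g\in L^2(\mu)$.

Members of $\mathcal{N}(h_r,A_r)$ are bounded by $A_r$. We may therefore choose $\varepsilon_{r+1}$, after stage $r$, so small that their errors under $(g,\mu)$ and under $(g_r,\mu_r)$ differ by at most $\Delta_r/4$. Any member within $\Delta_r/2$ of the infimum for $(g,\mu)$ is then within $\Delta_r$ of the infimum for $(g_r,\mu_r)$, and so has

$$\int f_z^2\,d\mu\ge\int f_z^2\,d\mu_r>2r .$$

As $B\to\infty$, the minimum over $W(h_r,A_r,B)$ decreases to the infimum over $\mathcal{N}(h_r,A_r)$. The inequality thus holds for every solution of (1) once $B$ exceeds some $B_r^0\ge r$. Normalizing $\mu$ completes the proof. □

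**Proof of Theorem 3.1:** Let $\mathcal{X}_L$ be the set of pairs for which, at some $r\ge L$, every optimal network has $\int f_z^2d\gamma_2>L$. At a given $r$, this says that the minimum error over the compact set $\{w\in W_r:\int f_z^2d\gamma_2\le L\}$ exceeds the minimum over $W_r$. The property survives uniformly small changes of the error function, so $\mathcal{X}_L$ is open. Since $q\ge1/2$, it suffices by Baire's theorem to show that $\mathcal{X}_L$ is dense.

Given $(q,g)$ and $\varepsilon\in(0,1)$, put $\bar q=(1-\varepsilon)q+\varepsilon$ and $a=\varepsilon\,\omega(1/\Lambda)/2$. Define

$$q_P=\bar q+a\sin(Px)\sin(\Lambda z),\qquad g_P=g+\varepsilon\sin(Px).$$

Concavity gives $a\min(2,\Lambda t)\le\varepsilon\,\omega(t)$. So for large $\Lambda$ this pair belongs to $\mathcal{X}$ and is within $\varepsilon$ of $(q,g)$.

Fix $r$ and let $P\to\infty$. By the Riemann–Lebesgue lemma and compactness, the error function converges uniformly on $W_r$, up to an additive constant, to

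$$\int(f-G)^2\,\bar q\,d\gamma_2,\qquad G=g+\frac{\varepsilon a\sin(\Lambda z)}{2\bar q}.$$

The minimizers of this limit tend to $G$ in $L^2(\gamma_2)$ as $r\to\infty$. For any network, integration by parts gives

$$\Big(\int f_z^2\,d\gamma_2\Big)^{1/2}\ge\int f_z\cos(\Lambda z)\,d\gamma_2=\int f\,[\Lambda\sin(\Lambda z)+z\cos(\Lambda z)]\,d\gamma_2 .$$

When $G$ replaces $f$ on the right, $g(x)$ contributes zero, and the rest is at least $\varepsilon a\Lambda/8$ for large $\Lambda$. Since $a\Lambda\to\infty$, we may choose first $\Lambda$, then $r$, and then $P$ so that $(q_P,g_P)\in\mathcal{X}_L$. □

**Proof of Corollary 4.1:** Fix $r$. The functions $(Y-f(X,w))^2$ and $f_i(X,w)^2$ are continuous on the compact set $W_r$ and have integrable envelopes. Their sample means therefore converge uniformly, almost surely (Jennrich (1969, Theorem 2)), and every limit point of the least squares weights solves (1).

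Hence there are increasing integers $n_r$ such that, for $n\ge n_r$, two events hold together with probability at least $1-1/r$. First, the estimate in $W_r$ has error within $1/r$ of the minimum in (1). Second, its statistic is within $1/r$ of $\|f_i(\cdot,w_r^*)\|^2$ for some optimal $w_r^*$.

Let $r_n\to\infty$ with $n_{r_n}\le n$. Corollary 2.3 and Theorem 2.4 hold for every choice of optimal weights, so they give (a) and (b) respectively. □
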